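# Half a Derivative Suffices: Projected Tangent Kernels Below the RKHS Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Bai, Rosenberg and Xu observed that empirical losses have gradients on a Hilbert space of functions only when it is a reproducing kernel Hilbert space (RKHS). For a Sobolev metric on $n$ inputs, this requires order $s>n/2$. Training, however, uses only the projected kernel on the tangent space of the model. We ask how much smoothness keeps this kernel bounded uniformly in the weights. For shallow tanh networks the answer is exactly $s\ge 1/2$, in every dimension. For $1/2<s<n/2$, the best bound at width $m$ has order $m^{(n-2s)/(n-1)}$, and the upper bound holds for every smooth activation. The main tool is a folding inequality, which reduces a shallow network with $n$ inputs to a network with one input and is unaffected by cancellation between neurons. A second hidden layer restores the threshold $n/2$. We also obtain an exact dimension-free constant for Gaussian Sobolev metrics, and show that below order $1/2$ natural gradient flow can fit arbitrary labels while the network stays arbitrarily close to zero.

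## 1 Introduction

Natural gradient (Amari, 1998) measures a change of parameters by the change it causes in the model. Bai, Rosenberg and Xu (2025) describe it as the orthogonal projection of a functional gradient onto the parameterized function space. They point out that for an empirical loss this functional gradient is a sum of delta functions, so it does not exist for the $L^2$ or Fisher–Rao metric. Their remedy is to work in an RKHS, such as the Sobolev space $H^s$ with $s>n/2$. The projection at weights $w$ is then encoded by a kernel $K_w$, the Generalized Tangent Kernel (GTK) of an orthonormal basis of the tangent space.

This remedy asks for a great deal of smoothness: for CIFAR images, $s>1536$. On the other hand, each tangent space is finite dimensional, so $K_w$ exists for every $s\geq0$. What the ambient RKHS adds is a bound on $K_w$ that does not depend on $w$. Without such a bound, the delta functions can reappear as the weights move. This raises our question:

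> For which $s$ is the projected kernel of a neural network bounded uniformly in its weights?

The following table gives the answer for tanh networks. Here $m$ is the width of the shallow network, and the deep network has more than $n$ neurons in its first hidden layer.

| order | $\sup_w K_w(x,x)$, one hidden layer | two or more hidden layers |
|---|---|---|
| $0\le s<1/2$ | $\infty$ | $\infty$ |
| $s=1/2$ | finite | $\infty$ |
| $1/2<s<n/2$ | $\asymp m^{(n-2s)/(n-1)}$ | $\infty$ |
| $s=n/2$ | $\asymp\log(2m)$ | not decided here |
| $s>n/2$ | $\asymp 1$ | finite |

The last row is the Sobolev embedding theorem. To our knowledge, it was the only range in which a bound for unrestricted weights was known.

It is easy to guess why $1/2$ appears, since a neuron is a function of one variable. The difficulty is cancellation. Nearly parallel neurons with large coefficients can have a small sum, so the norm of a network does not control the norms of its neurons. We prove that it does control one particular combination of them, obtained by turning all neurons to a common direction and taking the even part. The endpoint needs a second argument, because $H^{1/2}$ is not an RKHS even in one dimension.

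Several lines of earlier work are close to ours. Grohs and Voigtlaender (2021) obtain uniform bounds for networks from bounds on their weights, and Liu, Mao and Xu (2026) prove Bernstein inequalities for shallow networks with quasi-uniform parameters. We assume neither bounded nor separated weights. The expansion of ridge functions that we use is due to Logan and Shepp (1975) and Petrushev (1998). The scale $m^{1/(n-1)}$ is familiar from ridge approximation (Maiorov, 1999; Geuchen et al., 2024). Oskolkov (1997) and Konovalov, Leviatan and Maiorov (2008) showed that radial functions are hard to approximate by short ridge sums, and Eldan and Shamir (2016) used the same phenomenon to separate depths. Our estimate (4) is a quantitative form of that phenomenon, derived from a matrix inequality of Vybíral (2020).

The paper is organized as follows. We set up the problem in §2 and prove the folding inequality in §3. In §4 we determine the critical order and the dependence on the width, and in §5 we turn to natural gradient flow. Open questions are in §6. Background material and the remaining proofs are in the Appendices.

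## 2 The Theoretical Setup

Let $\Omega\subset\mathbb R^n$ be bounded and open, with $n\ge2$ unless stated otherwise. Let $X\subset\Omega$ be a nonempty compact set containing the training inputs. For $s\ge0$, $H^s(\Omega)$ is the Hilbert space of restrictions of functions in $H^s(\mathbb R^n)$, with the quotient norm $\|\cdot\|_s$. Unless indicated otherwise, constants $c,C>0$ and those implicit in $\asymp$ depend only on $n,s,\Omega,X$.

For a smooth activation $\sigma$, the shallow network of width $m$ is
$$\phi(w)(x)=a_0+\sum_{j=1}^m a_j\,\sigma(u_j\cdot x+b_j),$$
where $w=(a,u,b)$ ranges over the whole Euclidean parameter space. Write $\Phi_m$ for the image of $\phi$ and $T_w$ for the image of $d\phi_w$. If $\{h_i\}$ is an $H^s$-orthonormal basis of $T_w$, the projected kernel is $K_w(x,x')=\sum_i h_i(x)h_i(x')$. By Cauchy–Schwarz,
$$K_w(x,x)=\max_{0\ne v\in T_w}\frac{v(x)^2}{\|v\|_s^2}.\tag{1}$$
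For the squared loss $\ell(f)=\frac1{2N}\sum_{i=1}^N(f(x_i)-y_i)^2$, the natural gradient at $f=\phi(w)$ is
$$\nabla^\Phi\ell=\frac1N\sum_{i=1}^N\big(f(x_i)-y_i\big)K_w(x_i,\cdot).\tag{2}$$

**Definition 2.1.** The *kernel bound* and the *evaluation bound* are
$$\kappa_s(m)=\sup_{w,\ x\in X}K_w(x,x),\qquad e_s(m)=\sup_{0\ne f\in\Phi_m,\ x\in X}\frac{f(x)^2}{\|f\|_s^2}.$$

**Lemma 2.2.** $e_s(m)\le\kappa_s(m)\le e_s(2m)$.

*Proof.* Scaling the output layer shows that $\phi(w)\in T_w$, which gives the first inequality. The tangent vector $d\phi_w(\dot w)$ is the limit, pointwise and in $H^s(\Omega)$, of $(\phi(w+t\dot w)-\phi(w))/t\in\Phi_{2m}$. This gives the second. ∎

**Remark 2.3.** We do not assume that $\phi$ is an immersion. Since $K_w(x,x)=\sup_{\dot w}\big(2\,d\phi_w(\dot w)(x)-\|d\phi_w(\dot w)\|_s^2\big)$ is lower semicontinuous in $w$, restricting to any dense set of weights leaves $\kappa_s(m)$ unchanged.

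## 3 Folding a Shallow Network

Let $\mathcal R_m$ be the set of ridge sums $v(x)=\sum_{j=1}^m g_j(\omega_j\cdot x)$, with unit vectors $\omega_j$ and continuous profiles $g_j$. It contains $\Phi_m$ for every activation.

**Definition 3.1.** The *fold* of such a sum at $x_0$ is
$$\tilde v(t)=\frac12\sum_{j=1}^m\big[g_j(\omega_j\cdot x_0+t)+g_j(\omega_j\cdot x_0-t)\big].$$

Thus $\tilde v(0)=v(x_0)$. If $v\in\Phi_m$, then $\tilde v$ is a network of width $2m$ with one input and the same activation. Fix $\rho>0$ such that every ball of radius $\rho$ centered in $X$ lies in $\Omega$.

**Theorem 3.2 (Folding Inequality).** For all $s\ge0$, $x_0\in X$ and $v\in\mathcal R_m\cap H^s(\Omega)$,
$$\|\tilde v\|^2_{H^s(-\rho/2,\,\rho/2)}\le C\,m\,\|v\|_s^2 .$$

The proof rests on the following form of the inequality of Vybíral (2020). If $p_1,\dots,p_m$ are unit vectors in a real inner product space of dimension $d$, and $c_j\in\mathbb R$, then
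$$\Big(\sum_j c_j\Big)^2\le\min(m,d)\sum_{i,j}c_ic_j\langle p_i,p_j\rangle^2.\tag{3}$$
Indeed, (3) says that $(\operatorname{tr}A)^2\le\min(m,d)\operatorname{tr}A^2$ for the symmetric operator $A=\sum_j c_j\,p_j\otimes p_j$, whose rank is at most $\min(m,d)$.

*Proof of Theorem 3.2.* After translating and rescaling, $x_0=0$ and $\rho=1$. Give the unit ball $B$ and the unit sphere their uniform probability measures. Let $U_k$ be the orthonormal polynomials for the law $\nu$ of one coordinate on $B$. Let $\Pi_k$ be the orthogonal projection of $L^2(B)$ onto the polynomials of degree at most $k$ that are orthogonal to all lower degrees. Put
$$d_k=\binom{n+k-1}{k},\qquad \Gamma_k(\omega,\omega')=\frac{U_k(\omega\cdot\omega')}{U_k(1)}.$$
We use four classical facts, which are justified in Appendix A.

- **(F1)** $U_k(\omega\cdot x)$ lies in the range of $\Pi_k$, and its inner product with $U_k(\omega'\cdot x)$ is $\Gamma_k(\omega,\omega')$.
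- **(F2)** $d_k\Gamma_k$ is the reproducing kernel of the $d_k$-dimensional space $\mathcal P_k\subset L^2(S^{n-1})$ of homogeneous polynomials of degree $k$.
- **(F3)** $\sum_k(1+k)^{2s}\|\Pi_kv\|^2_{L^2(B)}\le C\|v\|^2_{H^s(B)}$.
- **(F4)** $\|\sum_k\alpha_kU_k\|^2_{H^s(-1/2,1/2)}\le C\sum_k(1+k)^{2s}\alpha_k^2$.

Expand $g_j=\sum_kc_{j,k}U_k$ in $L^2(\nu)$. By (F1), and since $U_k$ has the parity of $k$,
$$\|\Pi_kv\|^2=\sum_{i,j}c_{i,k}c_{j,k}\Gamma_k(\omega_i,\omega_j),\qquad \tilde v=\sum_{l\ge0}\beta_lU_{2l},\quad \beta_l=\sum_jc_{j,2l}.$$

We compare $\Gamma_{2l}$ with the pointwise square $\Gamma_l^2$. The latter is a symmetric element of $\mathcal P_{2l}\otimes\mathcal P_{2l}$, so $\Gamma_l^2=\sum_r\theta_r\,q_r\otimes q_r$ for some orthonormal basis $\{q_r\}$ of $\mathcal P_{2l}$. It is pointwise nonnegative, and (F2) gives $\int\Gamma_l(\omega,\omega')^2d\omega'=1/d_l$. By the Schur test, every $\theta_r\le1/d_l$. Since $\sum_rq_r\otimes q_r=d_{2l}\Gamma_{2l}$, the kernel
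$$\frac{d_{2l}}{d_l}\,\Gamma_{2l}-\Gamma_l^2$$
is positive semidefinite. Also $d_{2l}/d_l=\prod_{i=1}^{n-1}\frac{2l+i}{l+i}\le2^{n-1}$.

By (F2), $(\Gamma_l(\omega_i,\omega_j))$ is the Gram matrix of $m$ unit vectors in $\mathcal P_l$. Applying (3) and then the comparison gives
$$\beta_l^2\le2^{n-1}\min(m,d_l)\,\|\Pi_{2l}v\|^2.\tag{4}$$
Multiply by $(1+2l)^{2s}$, sum over $l$, and use (F3) and (F4). ∎

**Example 3.3.** Taking the even part is essential. If $\omega_1+\omega_2+\omega_3=0$ and $g_j(t)=t$, then $v=0$, whereas $\sum_jg_j(t)=3t$.

Because folding preserves the activation, our question does not depend on the input dimension.

**Corollary 3.4.** Fix a smooth activation and any $s\ge0$. Then $\kappa_s(m)$ is finite for all $m$ in dimension $n$ if and only if it is finite for all $m$ in dimension one.

*Proof.* By Lemma 2.2 we may work with $e_s$. In dimension one, affine changes of the input show that finiteness does not depend on the choice of $\Omega$ and $X$. Theorem 3.2 and $\tilde v(0)=v(x_0)$ then give one implication. For the other, regard a one-input network as a function of the first coordinate. ∎

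## 4 The Critical Sobolev Order

Proofs for this section are in Appendix B.

### 4.1 Sharp Dependence on the Width

For $s>1/2$, set
$$\Lambda_s(m)=\begin{cases}m^{(n-2s)/(n-1)},&s<n/2,\\ \log(2m),&s=n/2,\\ 1,&s>n/2.\end{cases}$$

**Theorem 4.1 (Sobolev Inequality for Shallow Networks).** Let $s>1/2$. Every $v\in\mathcal R_m\cap H^s(\Omega)$ satisfies
$$\max_{x\in X}v(x)^2\le C\,\Lambda_s(m)\,\|v\|_s^2.\tag{5}$$
Hence $\kappa_s(m)\le C\Lambda_s(m)$, with $C$ independent of the activation. For $\sigma=\tanh$, $\kappa_s(m)\asymp\Lambda_s(m)$.

### 4.2 The Endpoint

At $s=1/2$, no inequality like (5) holds for arbitrary profiles, even with $m=1$. The usual counterexamples resemble a logarithm, rising by a small amount on each of many dyadic scales. We show that a tanh network of fixed width with one input has nearly all of its variation on boundedly many scales. Folding then transfers the result to every dimension.

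**Theorem 4.2 (Critical Order).** For $\sigma=\tanh$ and every $m\ge1$,
$$\kappa_s(m)<\infty\iff s\ge\tfrac12.$$

**Remark 4.3.** Inequality (5) also applies to ReLU networks, for $1/2<s<3/2$. Their tangent vectors generally have jumps, however, and then do not belong to $H^{1/2}$. The statements about $K_w$ therefore need a smoother activation.

### 4.3 The Effect of Depth

Formula (1) also defines $K_w$ for deeper networks. One additional hidden layer, even of a single neuron, restores the classical threshold.

**Proposition 4.4.** Consider a fully connected tanh network with biases, an affine output, at least two hidden layers, and at least $n+1$ neurons in the first. If $0\le s<n/2$, then $\sup_wK_w(x,x)=\infty$ for every $x\in\Omega$.

### 4.4 An Exact Constant for Gaussian Metrics

The constant in (5) depends on $n$. For the standard Gaussian measure $\gamma$ on $\mathbb R^n$, the comparison step in the proof of Theorem 3.2 is unnecessary, and this dependence disappears. Let $v_k$ be the Hermite component of $v$ of degree $k$, and set
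$$\|v\|_{\gamma,s}^2=\sum_k(1+k)^s\|v_k\|^2_{L^2(\gamma)},\qquad Z_s=\sum_{l\ge1}\binom{2l}{l}\frac{4^{-l}}{(1+2l)^s}.$$
The series $Z_s$ converges exactly when $s>1/2$.

**Theorem 4.5.** Let $s>1/2$, and let $v\in\mathcal R_m$ have profiles of polynomial growth.

(i) $v(0)^2\le(1+mZ_s)\|v\|^2_{\gamma,s}$. The constant is optimal whenever $m\le n$.

(ii) If $s\le1$, then $v(x)^2\le(1+mZ_s)W(x)\|v\|^2_{\gamma,s}$ for all $x$, where $W(x)=\sqrt{e(1+|x|^2)}\,e^{|x|^2/2}$. For this metric, tanh networks have $K_w(x,x)\le(1+2mZ_s)W(x)$.

**Example 4.6.** The arcsine series gives $Z_1=\pi/2-1$. Thus every tanh or ReLU network $f$ of width $m$, in every dimension, satisfies
$$f(0)^2\le\Big(1+\big(\tfrac\pi2-1\big)m\Big)\int\big(f^2+|\nabla f|^2\big)\,d\gamma .$$

## 5 Natural Gradient Flow on Either Side of the Threshold

On the open set where $\phi$ is an immersion, natural gradient flow is the gradient flow of $\ell\circ\phi$ for the pullback of the $H^s$ metric. Its image $f_t=\phi(w_t)$ satisfies $\dot f_t=-\nabla^\Phi\ell$. An unbounded kernel could in principle be harmless, if trajectories quickly left the region where it is large. The next theorem shows that they need not. Its proof is in Appendix C.

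**Theorem 5.1.** Let $\sigma=\tanh$, let $x_1,\dots,x_N\in X$ be distinct, and let the labels be arbitrary.

(i) If $s\ge1/2$, every trajectory satisfies
$$\ell(f_t)\ge e^{-2\kappa_s(m)t}\,\ell(f_0),\qquad \max_if_t(x_i)^2\le\kappa_s(m)\|f_t\|_s^2$$
for as long as it exists.

(ii) Let $0\le s<1/2$ and $m=2N$. For every $\varepsilon>0$ there is a nonempty open set of initial weights with $\max_i|f_0(x_i)|\le\varepsilon$, from which the flow exists for all $t\ge0$ and satisfies
$$\ell(f_t)\le e^{-t/\varepsilon}\,\ell(f_0),\qquad \|f_t\|_s\le\varepsilon .$$

Part (ii) includes the $L^2$ metric. There the flow fits the labels arbitrarily fast, while the network remains arbitrarily small in $L^2$. This is how the formal delta function gradient of Bai, Rosenberg and Xu would act, and it occurs at a fixed finite width.

## 6 Discussion

An ambient RKHS guarantees a bounded projected kernel for every model. Shallow tanh networks have a bounded kernel as soon as $s\ge1/2$, while for the deep networks of Proposition 4.4 the threshold $n/2$ cannot be lowered.

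Two endpoint questions remain. We have not determined the growth of $\kappa_{1/2}(m)$: Appendix B.1 gives the lower bound $cm$, and our upper bound is much larger. We also do not know whether deep tanh networks of fixed size have bounded kernel at $s=n/2$.

There are limits to the practical reading of these results. The factor $W(x)$ in Theorem 4.5 is large at typical Gaussian inputs in high dimension. The initial weights in Theorem 5.1(ii) are large and depend on the training inputs, and we make no claim about random initialization. Whether an $H^{1/2}$ or $H^1$ natural gradient performs well in practice is a question for experiments.

## A Background Material

### A.1 Orthogonal Polynomials on the Ball

The density of $\nu$ is proportional to $(1-t^2)^{(n-1)/2}$, so $U_k$ is a multiple of the Gegenbauer polynomial $C_k^{n/2}$. Orthonormal Jacobi polynomials are uniformly bounded on compact subsets of $(-1,1)$ (Szegő, 1975, Theorem 8.21.8). In particular, $|U_k(0)|\le C$.

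*(F1).* The average of a polynomial of degree at most $k$ over $B\cap\{\omega\cdot x=t\}$ is a polynomial of degree at most $k$ in $t$, as one checks on monomials. Hence $U_k(\omega\cdot x)$ is orthogonal to all lower degrees. It follows that the average of $U_k(\omega'\cdot x)$ over this section is a multiple of $U_k(t)$. Letting $t\to1$ identifies the multiple as $\Gamma_k(\omega,\omega')$.

*(F2).* The generating function $\sum_kC_k^{n/2}(t)r^k=(1-2rt+r^2)^{-n/2}$ is the Poisson kernel of the sphere divided by $1-r^2$. Thus $C_k^{n/2}(\omega\cdot\omega')$ is the sum of the reproducing kernels of the spherical harmonics of degrees $k,k-2,\dots$, which together span $\mathcal P_k$. Finally, $C_k^{n/2}(1)=d_k$.

*(F3) and (F4).* The operator $\mathcal L=-\operatorname{div}\big((I-xx^T)\nabla\big)$ is symmetric on $C^\infty(\bar B)$, because the boundary term vanishes. It does not raise degrees, and inspection of leading terms shows that it acts as $k(k+n)$ on the range of $\Pi_k$. For $s=2p$ with $p$ a nonnegative integer, (F3) follows from $\|(1+\mathcal L)^pv\|_{L^2(B)}\le C\|v\|_{H^{2p}(\mathbb R^n)}$.

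On functions of one coordinate, $\mathcal L=-(1-t^2)\partial_t^2+(n+1)t\partial_t$. For a cutoff $\chi\in C_c^\infty(-1,1)$, interior regularity gives $\|\chi g\|_{H^{2p}(\mathbb R)}\le C\|(1+\mathcal L)^pg\|_{L^2(\nu)}$, which proves (F4) for $s=2p$. Interpolating the linear maps $v\mapsto(\Pi_kv)_k$ and $(\alpha_k)\mapsto\chi\sum\alpha_kU_k$ gives all $s\ge0$.

### A.2 Two Scaling Estimates

If $\psi$ is a Schwartz function on $\mathbb R$, $|u|\ge1$ and $b\in\mathbb R$, then
$$\|\psi(u\cdot x+b)\|_s^2\le C_\psi|u|^{2s-1}.\tag{6}$$
To see this, multiply by a fixed cutoff in the variables orthogonal to $u$ and take the Fourier transform.

If $0\le s<1/2$ and $S$ is a slab of width $\delta$, then
$$\|v\|^2_{L^2(\Omega\cap S)}\le C\delta^{2s}\|v\|_s^2.\tag{7}$$
For this, extend $v$ to $\mathbb R^n$. On each line normal to $S$, apply Hölder's inequality and the embedding $H^s(\mathbb R)\subset L^{2/(1-2s)}(\mathbb R)$, and integrate over the lines.

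## B Proofs for §4

### B.1 Proof of Theorem 4.1

*Upper bound.* Use the notation of the proof of Theorem 3.2. Since $s>1/2$, the series $\tilde v=\sum\beta_lU_{2l}$ converges uniformly near $0$, by (F3), (F4) and (4). Therefore $|v(x_0)|\le C\sum_l|\beta_l|$. Cauchy–Schwarz, (4) and (F3) give
$$v(x_0)^2\le C\,\|v\|_s^2\sum_{l\ge0}\frac{\min\big(m,(1+l)^{n-1}\big)}{(1+l)^{2s}}.$$
Splitting the sum at $1+l=m^{1/(n-1)}$ bounds it by $C\Lambda_s(m)$. This proves (5), and Lemma 2.2 gives the bound on $\kappa_s$.

*Lower bound.* We may assume $0\in X$. Constant functions handle $s>n/2$ and bounded $m$, so let $1/2\le s\le n/2$ and let $m$ be large.

The $n$-th forward difference of $\tanh$ with unit step is a nonzero Schwartz function. Translate and scale it to a function $\psi$ with $\psi(0)=1$. Then $\psi$ uses $n+1$ neurons, and $\hat\psi(r)=O(|r|^{n-1})$ near $0$. For $\omega$ uniform on the sphere, polar coordinates show that $\Psi(x)=\mathbb E\,\psi(\omega\cdot x)$ has Fourier transform
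$$\hat\Psi(\xi)=c_n|\xi|^{1-n}\big(\hat\psi(|\xi|)+\hat\psi(-|\xi|)\big).$$
This is bounded and rapidly decreasing, so $\|\Psi(k\,\cdot)\|_s^2\le Ck^{2s-n}$ for $k\ge1$.

We now use Maurey's sampling argument, as in Barron (1993). For independent uniform $\omega_j$, put
$$F_{k,M}(x)=\frac1M\sum_{j=1}^M\psi(k\,\omega_j\cdot x)\in\Phi_{(n+1)M}.$$
Then $F_{k,M}(0)=1$, the mean of $F_{k,M}$ is $\Psi(k\,\cdot)$, and by (6) its variance in $H^s(\Omega)$ is at most $Ck^{2s-1}/M$. Take $M=\lfloor m/(n+1)\rfloor$ and $k=M^{1/(n-1)}$. Some realization has squared norm at most $Ck^{2s-n}$, so $e_s(m)\ge cm^{(n-2s)/(n-1)}$.

For $s=n/2$, let $F=J^{-1}\sum_{i=1}^JF_{2^i,\,2^{i(n-1)}}$ with independent summands. Then $F(0)=1$, and $F$ uses at most $C2^{J(n-1)}$ neurons. Each summand has variance at most $C$, so $F$ has variance at most $C/J$. The Fourier transform of $\mathbb EF$ is bounded by
$$\frac CJ\sum_{i=1}^J\frac{2^i}{(2^i+|\xi|)^{n+1}}\le\frac CJ\,(1+|\xi|)^{-n}\min\big(1,2^J/|\xi|\big),$$
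which gives $\|\mathbb EF\|_{n/2}^2\le C/J$. Taking $J\asymp\log m$ yields $e_{n/2}(m)\ge c\log m$. ∎

### B.2 Proof of Theorem 4.2

For $s<1/2$, assume $0\in X$. Differentiating in a bias shows that $\operatorname{sech}^2(u\cdot x)\in T_w$ for suitable $w$. This function equals $1$ at the origin, and by (6) its norm tends to $0$ as $|u|\to\infty$. Hence $\kappa_s(m)=\infty$.

For $s\ge1/2$ it suffices to treat $s=1/2$. By Lemma 2.2 and Corollary 3.4, the next lemma completes the proof. In its proof, $C_m$ denotes constants depending only on $m$.

**Lemma B.1.** Every one-input tanh network $g$ of width $m$ satisfies $\max_{[-1,1]}|g|\le C_m\|g\|_{H^{1/2}(-1,1)}$.

We use the following inequality of Borwein and Erdélyi (1996). If $P(t)=\alpha_0+\sum_{j=1}^p\alpha_je^{\mu_jt}$ has real coefficients and exponents, with $p\geq1$, then for $a<t<b$,
$$|P'(t)|\le\frac{2p-1}{\min(t-a,\,b-t)}\max_{[a,b]}|P|.\tag{8}$$

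*Proof.* Move a maximum point of $|g|$ to $0$, reflect if necessary, and normalize. We may then assume $|g|\le1=|g(0)|$ on $[0,1]$. It suffices to bound $\|g\|_{L^2(0,1)}+[g]$ from below, where
$$[g]^2=\int_0^1\!\!\int_0^1\frac{|g(t)-g(t')|^2}{|t-t'|^2}\,dt\,dt'$$
is the $H^{1/2}$ seminorm.

**Step 1. The exceptional scales.** Write $g(t)=a_0+\sum_ja_j\tanh(\lambda_j(t-t_j))$ with $\lambda_j>0$, and put
$$S=\Big\{2\sum_j\epsilon_j\lambda_j:\ \epsilon_j\in\{-1,0,1\}\Big\}.$$
Let $E$ consist of $0$, $1$, and those numbers $t_j$ and $1/|\mu|$, for $0\ne\mu\in S$, that lie in $(0,1)$. Then $|E|\le C_m$. We claim that for consecutive points $a<b$ of $E$,
$$|t\,g'(t)|\le C_m\Big(\frac at+\frac tb\Big)\qquad\text{whenever }t>0\text{ and }2a\le t\le b/2.\tag{9}$$
Assume $b\ge4a$, as otherwise there is nothing to prove. Each $\mu\in S$ is either *slow*, meaning $|\mu|\le1/b$, or *fast*, meaning $|\mu|\ge1/a$. If $a=0$, there are no fast exponents.

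**Step 2. Clearing denominators.** On $[a,b]$, the function $z_j(t)=e^{-2\lambda_j|t-t_j|}\in(0,1]$ is a single exponential, and the $j$-th neuron equals $\pm(1-z_j)/(1+z_j)$. Hence $g=P/Q$, where $Q=\prod_j(1+z_j)\in[1,2^m]$ and $P$ is an exponential sum with exponents in $S$. In particular, $|P|\le2^m$ on $[a,b]$.

For $t$ as in (9), we have $|t-t_j|\ge t/2$. Since $2\lambda_j\in S$ is slow or fast,
$$|t\,z_j'(t)|\le2\lambda_jt\,e^{-\lambda_jt}\le4\Big(\frac at+\frac tb\Big).$$
Thus $|tQ'/Q|$ satisfies the bound in (9). As $g'=P'/Q-gQ'/Q$, it remains to prove the same bound for $|tP'|$.

**Step 3. Removing the fast exponents.** For $t$ as in (9), iterating (8) inside $[t/2,2t]\subset[a,b]$ gives $|P^{(i)}(t)|\le C_{m,i}\,t^{-i}$. Set
$$P_1=\prod_{\mu\text{ fast}}\big(1-\mu^{-1}\partial_t\big)P.$$
Then $P_1-P=\sum_{i=1}^{|S|}\alpha_iP^{(i)}$ with $|\alpha_i|\le C_ma^i$. Consequently
$$|t\,(P_1-P)'(t)|\le C_m\,a/t,\qquad |P_1^{(i)}(b/2)|\le C_m\,b^{-i}\quad(0\le i\le|S|).$$
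The sum $P_1$ has only slow exponents, so $\prod_{\mu\text{ slow}}(\partial_t-\mu)P_1=0$. In the variable $t/b$, this is a monic linear differential equation whose order, coefficients and initial data at $1/2$ are bounded by $C_m$. Hence $|P_1'|\le C_m/b$ on $[0,b]$. This proves (9).

**Step 4. Summing over scales.** Let $G(r)$ be the mean of $g$ on $[r/2,r]$. Telescoping over $r=1,\frac12,\frac14,\dots$ gives
$$1=|g(0)|\le|G(1)|+\sum_r|G(r)-G(r/2)|.$$
By Cauchy–Schwarz, every term of the sum is at most $3[g]$.

Fix an integer $L\ge3$ and consecutive points $a<b$ of $E$. If $2^La\le r\le2^{-L}b$, then (9) applies on $[r/4,r]$, and the term is at most $C_m(a/r+r/b)$. These terms add up to at most $C_m2^{-L}$. At most $2L$ other dyadic values of $r$ lie in $(a,b]$. Summing over the intervals between points of $E$,
$$1\le\sqrt2\,\|g\|_{L^2(0,1)}+C_m2^{-L}+6L|E|\,[g].$$
Choosing $L$ with $C_m2^{-L}\le1/2$ gives the required lower bound. ∎

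### B.3 Proof of Proposition 4.4

Translate the given point to $0$, and let $B'$ be an open ball about $0$ containing $\bar\Omega$. Choose $u_0,\dots,u_n$ spanning $\mathbb R^n$, with $\sum u_i=0$ and $|u_i\cdot x|\le1/2$ on $B'$. Set
$$p(x)=\sum_{i=0}^n\big(\tanh1-\tanh(1+u_i\cdot x)\big).$$
Then $p(0)=0$ and $\nabla p(0)=0$. Since $\tanh''<0$ on $[1/2,3/2]$, $p$ is strongly convex on $B'$, so $p(x)\ge c|x|^2$ there.

Pass $k^2p$ through one neuron in each remaining hidden layer. With a suitable affine output, the network computes $f_k=\zeta(k^2p)$, where $\zeta(0)=1$ and $\zeta$ and all its derivatives decay exponentially at $+\infty$.

On $kB'$, the function $y\mapsto k^2p(y/k)$ is at least $c|y|^2$, and each derivative of positive order is $O(1+|y|)$, uniformly in $k\ge1$. Let $\chi\in C_c^\infty(B')$ equal $1$ on $\Omega$. Then the functions $(\chi f_k)(y/k)$ are bounded in the Schwartz space, so $\|f_k\|_s^2=O(k^{2s-n})\to0$. But $f_k(0)=1$, and scaling the output layer shows that $f_k$ is a tangent vector at its own weights. Now apply (1). ∎

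### B.4 Proof of Theorem 4.5

(i) Let $H_k$ be the orthonormal Hermite polynomials, and expand $g_j=\sum_kc_{j,k}H_k$. Then $v_k=\sum_jc_{j,k}H_k(\omega_j\cdot x)$. We use the standard identities
$$\int H_k(\omega\cdot x)H_k(\omega'\cdot x)\,d\gamma=(\omega\cdot\omega')^k,\qquad H_{2l}(0)^2=\binom{2l}l4^{-l}.$$
The fold at $0$ is $\sum_l\beta_lH_{2l}$, with $\beta_l=\sum_jc_{j,2l}$. Here $\beta_0=v_0$, and (3) with $p_j=\omega_j^{\otimes l}$ gives $\beta_l^2\le m\|v_{2l}\|^2$.

For a standard normal variable $\xi$ and $0<r<1$, Mehler's formula gives
$$\sum_lr^{2l}\beta_lH_{2l}(0)=\mathbb E\,\tilde v\big(\sqrt{1-r^2}\,\xi\big).$$
The right side tends to $v(0)$ as $r\to1$. Hence $|v(0)|\le|v_0|+\sqrt m\sum_{l\ge1}|H_{2l}(0)|\,\|v_{2l}\|$, and Cauchy–Schwarz gives the inequality.

If $m\le n$, use the coordinates $x^1,\dots,x^m$ to define
$$v=1+\sum_{j=1}^m\sum_{l=1}^L(1+2l)^{-s}H_{2l}(0)H_{2l}(x^j).$$
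Then $v(0)=\|v\|^2_{\gamma,s}\to1+mZ_s$ as $L\to\infty$, which proves optimality.

(ii) Let $R=|x|>0$ and $\tau=1/(1+R^2)$. Define $A(z)=x+Dz$, where $D$ multiplies by $\sqrt\tau$ in the direction of $x$ and is the identity on $x^\perp$. The density of $A_*\gamma$ with respect to $\gamma$ is at most
$$\sup_{t}\ \tau^{-1/2}\exp\Big(\frac{t^2}2-\frac{(t-R)^2}{2\tau}\Big)=\tau^{-1/2}\exp\frac{R^2}{2(1-\tau)}=W(x).$$
Since $D$ is a contraction and $\|v\|_{\gamma,1}^2=\int(v^2+|\nabla v|^2)\,d\gamma$, composition with $A$ has squared operator norm at most $W(x)$ for $s=0$ and $s=1$. By interpolation, the same holds for $0\le s\le1$. Apply (i) to $v\circ A\in\mathcal R_m$. The bound on $K_w$ follows by taking difference quotients, as in Lemma 2.2. ∎

## C Proofs for §5

*Proof of Theorem 5.1.* (i) By (2) and $\|K_w(x,\cdot)\|_s^2=K_w(x,x)$, we have $-\dot\ell=\|\nabla^\Phi\ell\|_s^2\le2\kappa_s(m)\,\ell$. This gives the first inequality. The second follows from Lemma 2.2.

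(ii) Constants may now depend on the inputs $x_i$, but not on the labels or on the small parameter $\delta$ below. Multiplying the output layer and the labels by the same nonzero number maps trajectories to trajectories. It therefore suffices to treat labels with $|y_i|\le\alpha$, for some $\alpha>0$ independent of $\varepsilon$.

**Step 1. Rescaled parameters.** Choose orthonormal coordinates $x=(\tau,x')\in\mathbb R\times\mathbb R^{n-1}$ in which the first coordinates $\tau_i$ of the $x_i$ are distinct. Reparameterize the network linearly as
$$\phi_\delta(\theta)(x)=a_0+\sum_{i=1}^N\sum_{k=1}^2a_{ik}\tanh\Big(\lambda_{ik}\frac{\tau-\tau_i}\delta+u_{ik}\cdot(x'-x_i')+b_{ik}\Big).$$
This does not change the natural gradient flow. Let $\theta^0$ be given by $a_0=0$, $a_{ik}=(-1)^k$, $\lambda_{ik}=k$, $u_{ik}=0$ and $b_{ik}=0$. Put $\eta=\delta^{1/2-s}$. The function $\tanh2z-\tanh z$ is Schwartz and vanishes at $0$. By (6),
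$$\|\phi_\delta(\theta^0)\|_s\le C\eta,\qquad \phi_\delta(\theta^0)(x_i)\to0\quad\text{as }\delta\to0.\tag{10}$$

**Step 2. A lower bound for the pullback metric.** Near $x_i$, write $x=(\tau_i+\delta z,\ x_i'+z')$ with $|z|<1$ and $|z'|<\rho/2$. For small $\delta$, these $N$ regions are disjoint and lie in $\Omega$. As $\delta\to0$, $\phi_\delta(\theta)$ converges on the $i$-th region to
$$\phi^i(\theta)=a_0+\sum_{j\ne i}\sum_ka_{jk}\operatorname{sgn}(\tau_i-\tau_j)+\sum_ka_{ik}\tanh(\lambda_{ik}z+u_{ik}\cdot z'+b_{ik}).$$
The convergence includes first derivatives in $\theta$, and is uniform in $(z,z')$ and in $\theta$ near $\theta^0$.

The map $\theta\mapsto(\phi^1,\dots,\phi^N)$ is an immersion at $\theta^0$. Indeed, up to an additive constant, $d\phi^i(\dot\theta)$ equals
$$\sum_{k=1}^2\Big[\dot a_{ik}\tanh kz+(-1)^k\big(\dot\lambda_{ik}z+\dot u_{ik}\cdot z'+\dot b_{ik}\big)\operatorname{sech}^2kz\Big].$$
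Suppose that every $d\phi^i(\dot\theta)$ vanishes, and continue meromorphically in $z$. At $z=\pi\sqrt{-1}/(2k)$, only the $k$-th bracket can be singular. Its double pole must vanish for all $z'$. Taking real and imaginary parts gives $\dot\lambda_{ik}=0$, $\dot u_{ik}=0$ and $\dot b_{ik}=0$. The simple pole then gives $\dot a_{ik}=0$, and finally $\dot a_0=0$.

Hence there is a closed ball $\mathcal B$ about $\theta^0$, independent of small $\delta$, on which the integral of $|d\phi_\delta(\dot\theta)|^2$ over the $N$ regions is at least $c\delta|\dot\theta|^2$. By (7),
$$\|d\phi_\delta(\dot\theta)\|_s\ge c\,\eta\,|\dot\theta|\qquad(\theta\in\mathcal B).\tag{11}$$
In particular, $\phi_\delta$ is an immersion on $\mathcal B$. We take the radius of $\mathcal B$ to be at most $1/2$.

**Step 3. A lower bound for the gradient.** For $\theta\in\mathcal B$, let $v_i=\partial\phi_\delta/\partial b_{i1}$. By (6), $\|v_i\|_s\le C\eta$. The matrix $(v_i(x_j))$ converges uniformly to the diagonal matrix with entries $a_{i1}\operatorname{sech}^2b_{i1}$, which are bounded away from zero. So for small $\delta$, some tangent vector $v$ has $v(x_j)=\phi_\delta(\theta)(x_j)-y_j$ for all $j$, and $\|v\|_s\le C\eta\sqrt\ell$. Since $d\ell(v)=2\ell$,
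$$\|\nabla^\Phi\ell\|_s\ge c\,\eta^{-1}\sqrt\ell\qquad(\theta\in\mathcal B).\tag{12}$$

**Step 4. Confinement.** We finish with an argument familiar from lazy training (Chizat, Oyallon and Bach, 2019). While the trajectory stays in $\mathcal B$ and $\ell>0$, (12) gives
$$\dot\ell\le-c\,\eta^{-2}\ell,\qquad \|\dot f_t\|_s\le-C\eta\,\frac d{dt}\sqrt\ell .$$
If $\ell=0$, the trajectory is stationary. Integrating and using (11),
$$\int\|\dot f_t\|_s\,dt\le C\eta\sqrt{\ell(f_0)},\qquad\int|\dot\theta_t|\,dt\le C\sqrt{\ell(f_0)}.$$

By (10), for small $\delta$ there is an open neighborhood of $\theta^0$, within half the radius of $\mathcal B$, on which
$$\max_i|f_0(x_i)|\le\min(\alpha,\varepsilon),\qquad\|f_0\|_s\le C\eta.$$
On this neighborhood, $\sqrt{\ell(f_0)}\le2\alpha$. Fix $\alpha$ so small that the bound on $\int|\dot\theta_t|\,dt$ is less than half the radius of $\mathcal B$. Trajectories from this neighborhood then never leave $\mathcal B$, so they exist for all time and satisfy
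$$\ell(f_t)\le e^{-ct/\eta^2}\ell(f_0),\qquad\|f_t\|_s\le C\eta.$$
Since $s<1/2$, we have $\eta\to0$ as $\delta\to0$. Taking $\delta$ small completes the proof. ∎
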